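\documentclass[11pt]{article}

\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle_n}

\title{Imitation or inhomogeneity? Nearly parametric estimation from one undated pattern of a marked spatial Hawkes process with feedback and an unknown bounded baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Short title.} Separating imitation from inhomogeneity

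\begin{abstract}
Bank branches may cluster because they imitate one another, or because the same places attract all of them. We study this alternative for a subcritical multitype spatial Hawkes process, with a continuous kernel of finite range, observed once and without dates on a cube with volume $n$. The baseline of each type is an unknown measure. Its mass is bounded above on unit cubes and bounded below on average, but it need not be smooth or even have a density. We assume feedback: a chain of imitations can return to the type and place where it started. We prove that the kernel, including the direction of imitation between types, is then identifiable. In smooth and regular compact parametric families, it can be estimated with error $n^{-1/2}\exp\{O(\log n/\log\log n)\}$, uniformly over the baselines. This rate is minimax, up to the constant in the exponential, when the family lets the overall strength of a kernel with integrable Fourier transform vary. Feedback cannot simply be dropped: if such a kernel has no cycle of imitation, its strength cannot be estimated faster than $n^{-1/3}$, up to logarithms.
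\end{abstract}

\noindent{\bf keywords:} point pattern analysis; spatial Hawkes process; true and apparent contagion; unobserved confounders; incidental parameters; minimax rate.

\section{Introduction}

A map of bank branches records a long series of decisions. Some branches were opened because a place was attractive, and others because a branch already stood there. Organization theory calls the second mechanism mimetic isomorphism \citep{dimaggio}. \citet{artis} study the locations of 14,692 cooperative and lucrative branches in mainland France. They estimate the two intensities by kernel smoothing, find from Ripley's functions that branches cluster within and between types more than these intensities explain, and regress the intensities on socio-economic covariates. They close by naming three things that their analysis leaves out: unobserved confounders, the street network and the opening dates.

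All three bear on the meaning of the observed clustering. A station or a shopping street that the smoother does not see creates clusters without any interaction. Moreover, the cross-Ripley function is symmetric, so it cannot say which type follows the other. Can a single undated map separate imitation from attractiveness, when attractiveness is unknown and varies at the same scale as imitation? Can it tell who follows whom? How much accuracy is lost?

We answer these questions for the spatial Hawkes process. In this model, founders settle according to a baseline measure, and each branch draws a Poisson number of imitators around it. We assume that imitation is subcritical, is described by a continuous kernel with finite range, and has feedback. Of the baseline we assume only that its local mass is bounded above and that its average mass is bounded below for each type. The first two answers are then positive. The third is that little is lost asymptotically. For a regular parametric family of kernels and a window with volume $n$, the error is at most
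\begin{equation}\label{eq:rate}
r_n(A)=n^{-1/2}\exp\Big(A\,\frac{\log n}{\log\log n}\Big)=n^{-1/2+o(1)}
\end{equation}
for some constant $A$. The exponent $1/2$ depends neither on the dimension nor on the bounds on the baseline. When the strength of imitation is free and the kernel has an integrable Fourier transform, no estimator can do better than replace $A$ by a smaller positive constant.

\section{Literature review and research questions}

The difficulty of telling true from apparent contagion was pointed out by \citet{feller}. Its spatial form is due to \citet{bartlett}: a Neyman--Scott process with Poisson cluster sizes is also a Poisson process with a random intensity. \citet{ellison} obtain a similar equivalence between spillovers and natural advantage in the location of industries.

Spatial statistics therefore restricts the intensity before it measures interaction. The intensity is taken to vary slowly \citep{bmw} or to be parametric \citep{wg}. Alternatively, its unknown part is shared with a control pattern \citep{diggle} or between all the types \citep{hessellund}. Here each type has its own baseline, and none of these restrictions is made.

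The branching model goes back to \citet{hawkesoakes}, and \citet{mollertorrisi} study its spatial version. For dated events, \citet{achab} estimate the matrix of influences from cumulants up to order three when the baseline is constant. \citet{filimonov} show that an unmodelled baseline distorts estimates of the branching ratio. \citet{jung} use third-order cumulants to separate excitation from common signals in parametric families. \citet{petrillo} proves that a stationary temporal Hawkes process with a continuous non-zero response is a Cox process exactly when the response is exponential, and gives consistent tests of the Cox hypothesis. Without space or time, the total count of the model has a generalized Poisson law, which is always a Poisson mixture \citep{joezhu}. These equivalences suggest that the tails of the baseline have to be restricted.

An unknown baseline is a field of incidental parameters in the sense of \citet{neymanscott}. The closest estimation problem that we know of is that of a common Gaussian variance when the means are arbitrary and bounded. Its minimax error is of order $\log\log n/\log n$, and is attained with about $\log n/\log\log n$ cumulants \citep{kotekal}; see also \citet{wuyang}. We borrow from this work the idea that boundedness of a nuisance can be exploited through moments of high order.

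Our {\bf first question} is whether the kernel is identifiable when the dates and the baseline are both missing. Our {\bf second question} is whether the rate is then logarithmic, as the Gaussian problem suggests. We know of no published rate for this problem.

\section{Methodologies}

The analysis has three parts.
\begin{itemize}
\item[(a)] \textit{Non parametric identification.} Very large aggregates of points are produced by chains of imitation, and not by a light-tailed baseline. As a result, the set on which the generating functional is finite does not depend on the baseline. We show that this set determines the kernel.

\item[(b)] \textit{Parametric estimation.} The idea is visible without space. Let $N$ be the total progeny of a Poisson$(\nu)$ number of founders, with Poisson$(\theta)$ offspring. For small $t$,
\[
\E\big\{(1+t)^Ne^{-t(\theta+\eps)N}\big\}
=e^{t\nu}\Big\{1-\eps\,\frac{\nu t(1+t)}{1-\theta(1+t)}\Big\}+O(\eps^2).
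\]
When $\eps=0$, the $k$th Taylor coefficient in $t$ is $\nu^k/k!$. This is very small for every bounded $\nu$. A wrong parameter creates a pole, which adds $\eps$ times a term that decays only geometrically in $k$. The sampling error grows only geometrically too. Taking $k$ of order $\log n/\log\log n$ thus removes the baseline at the cost shown in~\eqref{eq:rate}. In space, the pole comes from a dominant eigenvalue, and the main task is to show that every change of kernel has a non-zero residue for some test function.

\item[(c)] \textit{Lower bound.} A small change of kernel acts like the addition and removal of chains of founders. We reproduce the short chains by rare and low bumps in the baseline. The long chains are too rare to be seen.
\end{itemize}

Section~\ref{sec:model} defines the model and treats identification. Section~\ref{sec:parametric} constructs the estimator. Section~\ref{sec:results} gives the lower bound and discusses the results. The proofs are in Appendices~\ref{app:prop}--\ref{app:lower}.

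\section{Spatial Hawkes processes and non parametric considerations}\label{sec:model}

\subsection{Background and notation}

Let $S=\R^d\times\{1,\dots,M\}$ be the space of locations and types, and let $\dd x$ be the product of the Lebesgue and counting measures. Translations and distances refer to the location. A set $B\subset\R^d$ is identified with $B\times\{1,\dots,M\}$, whereas $B(x,\delta)$ is the ball around $x\in S$ within the type of $x$. We write $\nu(f)=\int f\,\dd\nu$.

A \emph{kernel} is a function $K\{(y,i),(y',j)\}=\kappa_{ij}(y'-y)$, where the $\kappa_{ij}$ are continuous, non-negative and zero outside the centred ball with a fixed radius $R$. We write
\[
Kf(x)=\int K(x,x')f(x')\,\dd x',\qquad wK(x')=\int w(x)K(x,x')\,\dd x .
\]
The branching matrix $m$ has entries $m_{ij}=\int\kappa_{ij}$, and $\bar m(x)=\sum_jm_{ij}$ for $x$ of type $i$. The kernel is \emph{subcritical} if $m$ has spectral radius less than one. In this case $Q=\sum_{l\ge1}K^l$ is given by a bounded continuous function $Q(x,x')$, and $G=I+Q$ is the inverse of $I-K$.

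We say that $K$ has \emph{feedback} if $Q(x,x)>0$ for every $x$. Suppose, as in the usual models, that $\kappa_{ij}(0)>0$ whenever $m_{ij}>0$. Then feedback means that every type lies on a cycle of the graph $\{(i,j):m_{ij}>0\}$. For two types, either each imitates itself or each imitates the other.

Given a measure $\nu$ on $S$, called the \emph{baseline}, the founders form a Poisson process with intensity measure $\nu$. Each point $x$, founder or not, independently generates a Poisson process of imitators with intensity $K(x,\cdot)$. The cluster $C_x$ consists of $x$ and all its descendants, and $|C_x|$ is its size. The pattern $\bX$ is the union of the clusters of the founders, with multiplicities, and $N$ is its counting measure.

We observe the locations and types of the points in $W_n=[0,n^{1/d}]^d$, and nothing else. For fixed $0<c_0<c_1$, let $\cN_n$ be the set of all measures $\nu$ such that, for every type $i$,
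\[
\nu(W_n\times\{i\})\ge c_0n\qquad\text{and}\qquad \nu(J\times\{i\})\le c_1\ \text{ for every translate $J$ of $(0,1)^d$}.
\]
The mean number of observed points is then of order $n$. A baseline in $\cN_n$ may depend on observed or hidden covariates, and may be carried by an unknown network.

Let $V_n$ be the cube obtained by removing a margin of width $n^{1/(2d)}$ from $W_n$. Let $N_v$ and $\nu_v$ be the translates of $N$ and $\nu$ by $-v$. If $g$ depends only on the points in a fixed ball, the spatial average
\[
\av{g}=|V_n|^{-1}\int_{V_n}g(N_v)\,\dd v
\]
can be computed from the data when $n$ is large.

\subsection{Non parametric identification of the kernel}

In the first part of the next result the baseline is random, and the pattern is generated conditionally on it.

\begin{theorem}\label{thm:id}
(i) Let $K$ and $K'$ be subcritical kernels, at least one of which has feedback. Let $\Lambda$ and $\Lambda'$ be stationary random measures on $S$, with positive intensity for each type, whose masses on bounded sets have finite exponential moments of all orders. If $(K,\Lambda)$ and $(K',\Lambda')$ generate patterns with the same law, then $K=K'$, and $\Lambda$ and $\Lambda'$ have the same law.

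(ii) Let $\mathcal K$ be a set of subcritical kernels, compact for the uniform norm, whose non-zero elements have feedback. There is an estimator $\tilde K_n\in\mathcal K$ such that, for every $\eps>0$,
\[
\sup_{K\in\mathcal K}\ \sup_{\nu\in\cN_n}\P_{K,\nu}\big(\|\tilde K_n-K\|_\infty>\eps\big)\to0 .
\]
\end{theorem}

The moment condition holds for the random intensities of the Thomas and Mat\'ern cluster processes. Hence imitation with feedback can be distinguished from the clustering in Bartlett's example, even when both are present. Since $\mathcal K$ may contain the zero kernel, part (ii) also gives a test of the inhomogeneous Poisson hypothesis. This test is consistent uniformly over $\cN_n$, against any compact set of subcritical kernels with feedback, and it involves no bandwidth.

\section{Parametric kernel estimation}\label{sec:parametric}

We now consider a family $(K_\theta)_{\theta\in\Theta}$ satisfying the following conditions.
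\begin{enumerate}[($\mathcal C$.1)]
\item The set $\Theta\subset\R^q$ is compact, and every $K_\theta$ is subcritical with feedback.\label{C:1}
\item The map $\theta\mapsto(\kappa_{ij}^\theta)$ extends to a twice continuously differentiable map from a neighbourhood of $\Theta$ to the continuous functions vanishing outside the ball with radius $R$, with the uniform norm.\label{C:2}
\item This map is injective on $\Theta$, and its derivative is injective at every point of $\Theta$.\label{C:3}
\end{enumerate}
For example, let $\kappa$ be a continuous density with compact support and $\kappa(0)>0$. One may take $\kappa_{ij}=\theta_{ij}\kappa$, where $\theta$ ranges over a compact set of subcritical matrices in which every type lies on a cycle. One-way imitation, such as $\theta_{21}=0<\theta_{12}$ with $\theta_{11},\theta_{22}>0$, is allowed. If $M=1$ and $\kappa$ is of class $C^2$, one may take $\theta_1\theta_2^{-d}\kappa(\cdot/\theta_2)$, with $\theta$ in a compact subset of $(0,1)\times(0,\infty)$.

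A \emph{test function} is a bounded measurable $\varphi\ge0$ with bounded support. Define statistics $H_k(\varphi,K)$ by
\begin{equation}\label{eq:Y}
Y(t)=e^{-tN(K\varphi)}\prod_{x\in\bX}\{1+t\varphi(x)\}=\sum_{k\ge0}H_k(\varphi,K)\,t^k .
\end{equation}
Explicitly, with the inner sum taken over ordered tuples of distinct points,
\[
H_k(\varphi,K)=\sum_{j=0}^k\frac{\{-N(K\varphi)\}^{k-j}}{j!\,(k-j)!}\sum_{x_1,\dots,x_j\in\bX}^{\neq}\varphi(x_1)\cdots\varphi(x_j).
\]
These statistics use only the points within distance $R$ of the support of $\varphi$. At the true kernel, they remove the effect of imitation exactly.

\begin{proposition}\label{prop}
If $\bX$ has a subcritical kernel $K$ and a baseline $\nu$ with bounded mass on unit cubes, then $\E H_k(\varphi,K)=\nu(\varphi)^k/k!$ for every test function $\varphi$ and every $k\ge0$.
\end{proposition}

This is the classical equation for the total progeny \citep{good}, read in the inverse direction. It leads to the following estimator. Put $k_n=\lceil\log n/\log\log n\rceil$ and $\tau_n=n^{-1/2}\log n$. Given a finite set $\cF$ of test functions and a constant $A_1$, call $\theta\in\Theta$ \emph{admissible} if
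\begin{equation}\label{eq:adm}
\big|\av{H_k(\varphi,K_\theta)}\big|\le A_1^k\Big(\frac1{k!}+\tau_n\Big)\qquad\text{for all }\varphi\in\cF,\ 1\le k\le k_n .
\end{equation}
Let $\tilde\theta_n$ be the parameter of the estimator of Theorem~\ref{thm:id}(ii), applied to the family. We define $\hat\theta_n$ as the admissible value closest to $\tilde\theta_n$. Ties are broken lexicographically, and $\hat\theta_n=\tilde\theta_n$ if no value is admissible. The next theorem is our main result.

\begin{theorem}\label{thm:upper}
Under \ref{C:1}--\ref{C:3}, there are $\cF$, $A_1$ and $A_+$, depending only on the family and on $c_0,c_1$, such that, with $r_n$ given by~\eqref{eq:rate},
\[
\sup_{\theta\in\Theta}\ \sup_{\nu\in\cN_n}\P_{\theta,\nu}\big\{\|\hat\theta_n-\theta\|>r_n(A_+)\big\}\to0 .
\]
\end{theorem}

\section{Optimality and discussion}\label{sec:results}

The factor that separates $r_n$ from $n^{-1/2}$ is already forced by baselines that are almost constant on the window. Let $\cN_n^0$ be the set of measures with density $c_0\mathbf 1_{W_n}+f$, where $0\le f\le1/\log n$. It is contained in $\cN_n$ for large $n$.

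\begin{theorem}\label{thm:lower}
Let $K\ne0$ be a subcritical kernel whose components have integrable Fourier transforms. Consider testing $K$ against $(1+\eps_n)K$, with an unknown baseline in $\cN_n^0$. For every sequence of tests, the sum of the two worst-case error probabilities is at least $1-o(1)$ in each of the following cases:

(i) $\eps_n=r_n(A_0)$, where $A_0>0$ is small enough;

(ii) the branching matrix is nilpotent and $\eps_n=n^{-1/3}(\log n)^{-A_0}$, where $A_0$ is large enough.
\end{theorem}

Suppose that a family satisfying \ref{C:1}--\ref{C:3} contains $(1+\eps)K$ for all small $\eps\ge0$, with $K$ as in Theorem~\ref{thm:lower}. The map $\theta\mapsto K_\theta$ is Lipschitz, so the parameters of $K$ and $(1+\eps)K$ are at least a constant times $\eps$ apart. An estimator gives a test by choosing the nearer of the two. Hence, for some $A_->0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\theta\in\Theta}\ \sup_{\nu\in\cN_n}\P_{\theta,\nu}\big\{\|\check\theta-\theta\|\ge r_n(A_-)\big\}\ge\frac12 ,
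\]
where the infimum is over all estimators. The minimax rate therefore lies between $r_n(A_-)$ and $r_n(A_+)$. In particular, no estimator is uniformly root-$n$ consistent.

Part (ii) covers the pure leader--follower model, in which the second type imitates the first and nothing else happens. This model looks simpler, but it is harder by a power of $n$. Feedback is what creates the pole used by the estimator.

Two consequences of Theorem~\ref{thm:upper} relate to the study of \citet{artis}. First, the branching matrix is estimated with error $O_\P\{r_n(A_+)\}$. The sign of $m_{12}-m_{21}$, which says which type draws more imitators from the other, is thus recovered without dates as soon as $|m_{12}-m_{21}|/r_n(A_+)\to\infty$.

Second, the covariate totals on which their composite likelihood depends can be corrected for imitation. If $|z|\le1$ and $z$ vanishes outside $V_n$, then
\[
n^{-1}N(z-K_{\hat\theta_n}z)-n^{-1}\nu(z)=O_\P\{r_n(A_+)\}.
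\]
Indeed, $N(z-K_\theta z)$ has mean $\nu(z)$, because $N$ has intensity measure $\nu G$. Its variance is $O(n)$ by~\eqref{eq:hit} below. Replacing $\theta$ by $\hat\theta_n$ changes it by $O\{\|\hat\theta_n-\theta\|N(W_n)\}$.

\section{Conclusion}

In the branching model with feedback, interaction can be separated from inhomogeneity without any separation of scales. Bounds on the mass of the baseline are enough. One undated map then determines the direction of imitation, and determines a regular parametric kernel at almost the parametric rate.

The results have limits. They rely on Poisson offspring and on a translation invariant kernel, and they do not cover repulsion. The constant $A_+$ may be large, and we give no efficient algorithm for the preliminary estimator, so we make no claim about the French data themselves. Three problems remain: the best constant in~\eqref{eq:rate}, the exact rate when some type lies on no cycle, and the rates for non parametric classes of kernels.

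\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Throughout the appendices, the kernels range over a compact set of subcritical kernels. The letter $A$ denotes a constant that may change from line to line. It may depend on this set and its parametrization, on $c_0,c_1$, and on fixed test functions and balls. It never depends on $n$, $k$, $\theta$ or $\nu$.

For a Poisson process $\xi$ with intensity measure $\lambda$, we use the Mecke equation and, for square integrable $F$, the Poincar\'e inequality \citep[Theorems 4.1 and 18.7]{lastpenrose}:
\[
\E\sum_{z\in\xi}F(z,\xi)=\int\E F(z,\xi+\delta_z)\,\lambda(\dd z),\qquad
\Var F(\xi)\le\int\E\{F(\xi+\delta_z)-F(\xi)\}^2\lambda(\dd z).
\]

For bounded measurable $h\ge0$, put $U_h(x)=\E\prod_{x'\in C_x}h(x')\in[0,\infty]$. Suppose that $h=1$ outside a bounded set, and that the mean number of clusters meeting this set is finite. The generating functional of a Poisson process gives
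\begin{equation}\label{eq:pgf}
\E\prod_{x\in\bX}h(x)=\exp\{\nu(U_h-1)\},\qquad U_h=h\exp\{K(U_h-1)\}.
\end{equation}
We also note that a measure in $\cN_n$ has mass $o(n)$ within distance $2n^{1/(2d)}$ of the boundary of $W_n$. By Fubini's theorem, for each test function $f$ and uniformly over $\cN_n$,
\begin{equation}\label{eq:mass}
|V_n|^{-1}\int_{V_n}\nu_v(f)\,\dd v\ge\{c_0-o(1)\}\int f(x)\,\dd x .
\end{equation}

\begin{lemma}\label{lem:basic}
(i) If $u\ge0$ is bounded and $h=ue^{-K(u-1)}$, then $U_h\le u$.

(ii) There is $\eta>0$ such that $\E e^{\eta|C_x|}\le A$ for all $x$. Equality holds in (i) if $u\le e^\eta$ and $h\le e^\eta$.

(iii) Let $B$ be a ball and let $\nu$ have mass at most $c_1$ per type on unit cubes. Then $\sup_v\E e^{\eta N(B+v)/2}\le A$. If $g$ depends only on the points in $B$ and $|g|\le e^{\eta N(B)/8}$, then $\Var\av g\le A/n$ for large $n$, uniformly in $g$.
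\end{lemma}

\begin{proof}
(i) Let $P_l$ be the product of $h$ over the generations $0,\dots,l-1$ of $C_x$ and of $u$ over generation $l$. Since $he^{K(u-1)}=u$, this is a non-negative martingale with mean $u(x)$. The cluster is finite, so $P_l\to\prod_{C_x}h$, and Fatou's lemma applies.

(ii) The vector $\omega=(I-m)^{-1}\mathbf 1$, seen as a function of the type, is positive and uniformly bounded, and $K\omega=\omega-1$. Take $u=1+s\omega$ with $s>0$ and $s\|\omega\|_\infty^2\le1$. Then
\[
\log h=\log(1+s\omega)-s\omega+s\ge s/2,
\]
and (i) gives the bound with $\eta=s/2$. If $u,h\le e^\eta$, then $P_l\le e^{\eta|C_x|}$, and dominated convergence gives equality.

(iii) A cluster lies within distance $R|C_x|$ of its root. Hence, for any Borel set $B'\subset\R^d$,
\begin{equation}\label{eq:hit}
\int\E\big(e^{\eta|C_x|/2};\,C_x\text{ meets }B'\big)\,\nu(\dd x)\le A\int e^{-\eta\,\mathrm{dist}(x,B')/(2R)}\,\nu(\dd x).
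\end{equation}
The right side is at most $A$ for $B'=B+v$, and at most $An$ for $B'=W_n$. With~\eqref{eq:pgf}, this proves the first claim.

The clusters form a Poisson process. Adding a cluster $C$ changes $|V_n|\av g$ by at most
\[
2e^{\eta|C|/8}\int_{V_n}\mathbf 1(C\text{ meets }B+v)\,e^{\eta N(B+v)/8}\,\dd v .
\]
By Minkowski's inequality, for large $n$ the $L^2$ norm of this change is at most $A|C|e^{\eta|C|/8}\mathbf 1(C\text{ meets }W_n)$. The Poincar\'e inequality and~\eqref{eq:hit} give $\Var(|V_n|\av g)\le An$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For small real $t$, take $u=1+t\varphi$ and $h=ue^{-tK\varphi}$. Then $Y(t)=\prod_{\bX}h$, and $U_h=u$ by Lemma~\ref{lem:basic}(ii). By~\eqref{eq:pgf},
\begin{equation}\label{eq:EY}
\E Y(t)=e^{t\nu(\varphi)} .
\end{equation}
For complex $t$ we have $|Y(t)|\le e^{A|t|N(B)}$, where the ball $B$ contains the supports of $\varphi$ and $K\varphi$. By Lemma~\ref{lem:basic}(iii), we may identify the Taylor coefficients in~\eqref{eq:EY}.
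\end{proof}

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

\begin{proof}[Proof of (i)]
Let $w\ge0$ be a simple function with bounded support, and put
\[
\mathcal I_K(w)=\int\Big(w\log\frac{w}{wK}-w+wK\Big)\dd x\in[0,\infty].
\]
Functionals of this kind govern large deviations of branching processes \citep{dembo}, but we need no such theorem.

\emph{Step 1: $\mathcal I_K=\mathcal I_{K'}$.} Let $B$ be a ball containing the supports of $w$ and $wK$, and let $\zeta>0$. Put $u=w/(wK+\zeta)$ on $B$ and $u=1$ elsewhere, and let $h=ue^{-K(u-1)}$. Then
\begin{equation}\label{eq:wlogh}
\int w\log h=\int w\log u-\int(wK)(u-1)\ge\int\Big(w\log\frac{w}{wK+\zeta}-w+wK\Big).
\end{equation}
By~\eqref{eq:hit} and stationarity, formula~\eqref{eq:pgf} applies to almost every realization of either baseline. Lemma~\ref{lem:basic}(i) and the moment condition give
\[
\E\prod_{\bX}h\le\E e^{\Lambda(u-1)}<\infty .
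\]
Let $U'$ be the function $U_h$ computed with $K'$. Since the two patterns have the same law, $\E e^{\Lambda'(U'-1)}<\infty$. The negative part of $U'-1$ is at most the probability that the cluster meets a bounded set, so it is integrable. The mean measure of $\Lambda'$ is a positive multiple of the Lebesgue measure on each type. Jensen's inequality thus shows that $U'-1$ is integrable.

Therefore $U'=he^{K'(U'-1)}$ is finite everywhere, and
\[
\int w\log h=\int\big\{w\log U'-(wK')U'+wK'\big\}\le\mathcal I_{K'}(w),
\]
because $w\log y-ay\le w\log(w/a)-w$ for $y,a\ge0$. Letting $\zeta\downarrow0$ in~\eqref{eq:wlogh} gives $\mathcal I_K(w)\le\mathcal I_{K'}(w)$. Feedback has not been used, so equality follows by symmetry.

\emph{Step 2: the columns of $K$ and $K'$ are proportional.} Say that $K$ has feedback. Then each point of $S$ lies on a finite cycle along which $K$ is positive. Any two points therefore belong to a finite set $\{x_1,\dots,x_p\}$ in which each $x_b$ has some $x_a$ with $K(x_a,x_b)>0$. For $w_1,\dots,w_p>0$, apply Step 1 to
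\[
w=\sum_aw_a\mathbf 1_{B(x_a,\delta)}/|B(x_a,\delta)| .
\]
For small $\delta$, the function $wK$ is bounded below on $\{w>0\}$, so both functionals are finite and $\int w\log(wK'/wK)=\int(wK'-wK)$. Write $(wK)_b=\sum_aw_aK(x_a,x_b)$. Letting $\delta\to0$ gives
\begin{equation}\label{eq:logid}
\sum_bw_b\log\frac{(wK')_b}{(wK)_b}=\sum_bw_b\{\bar m'(x_b)-\bar m(x_b)\}.
\end{equation}
In particular $(wK')_b>0$, since otherwise the left side would be $-\infty$.

Differentiating~\eqref{eq:logid} in $w_b$ shows that $\log\{(wK')_b/(wK)_b\}$ is a rational function of $(w_1,\dots,w_p)$. Restrict it to a segment in the positive orthant. If the ratio is not constant there, the derivative of its logarithm has a pole with non-zero residue. This is impossible for the derivative of a rational function. So each ratio is constant on the orthant, and~\eqref{eq:logid} identifies the constant. We obtain
\[
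K'(x,x')=K(x,x')\,c(x')\quad\text{for all }x,x',\qquad\text{where }c=e^{\bar m'-\bar m}.
\]

\emph{Step 3: $c=1$.} View $c$ as a vector indexed by the types. Integrating in $x'$ gives $m(c-\mathbf 1)=\bar m'-\bar m=\log c\le c-\mathbf 1$. Since $(I-m)^{-1}$ has non-negative entries, $c\ge\mathbf 1$. The same argument applied to $K=K'/c$ gives $c\le\mathbf 1$. Hence $K=K'$.

Finally, by~\eqref{eq:EY}, the law of the pattern now determines $\E e^{t\Lambda(\varphi)}$ for every test function and all small $t$. It therefore determines the law of $\Lambda$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose continuous functions $f_l\ge0$, $l\ge1$, with compact supports, such that the expectations of $g_l=e^{-N(f_l)}$ determine the law of a point process. Let $l_n\to\infty$ so slowly that $\av{g_l}$ is observable for $l\le l_n$. Choose $(\tilde K_n,\tilde\nu_n)\in\mathcal K\times\cN_n$ to minimize, within $1/n$,
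\[
\sum_{l\le l_n}2^{-l}\big|\av{g_l}-\E_{K',\nu'}\av{g_l}\big|
\]
over $(K',\nu')$. The choice can be made measurably, from a countable set of pairs whose vectors of expectations are dense. By Lemma~\ref{lem:basic}(iii), the criterion at the true pair tends to zero in probability, uniformly. It is thus enough to prove the following deterministic claim, along any subsequence: if
\[
\E_{K_n,\nu_n}\av{g_l}-\E_{K_n',\nu_n'}\av{g_l}\to0\quad\text{for every }l,
\]
then $\|K_n-K_n'\|_\infty\to0$.

Let $\Lambda_n=(\nu_n)_v$ with $v$ uniform on $V_n$, and define $\Lambda'_n$ likewise. The measures with mass at most $c_1$ per type on open unit cubes form a compact metrizable set for the vague topology. Passing to a further subsequence, we may assume that $K_n\to K$, $K_n'\to K'$, and $\Lambda_n\to\Lambda$, $\Lambda_n'\to\Lambda'$ in law. The limits are stationary, because the cubes $V_n$ grow. Their local masses are bounded, and their intensities are at least $c_0$ by~\eqref{eq:mass}.

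Put $\psi_K(x)=1-\E e^{-C_x(f_l)}$, so that $\E_{K_n,\nu_n}\av{g_l}=\E\exp\{-\Lambda_n(\psi_{K_n})\}$. The function $\psi_K$ is continuous. It decays exponentially, uniformly in $K$, by Lemma~\ref{lem:basic}(ii). Clusters with kernels $K_n$ and $K$ can be coupled to coincide with probability at least $1-A\|K_n-K\|_\infty$, so $\psi_{K_n}\to\psi_K$ uniformly. The expectations therefore converge to $\E\exp\{-\Lambda(\psi_K)\}$, and similarly for the primed sequence. Hence $(K,\Lambda)$ and $(K',\Lambda')$ generate the same law. Either both kernels are zero or part (i) applies, and so $K=K'$.
\end{proof}

\section{Asymptotic result: proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $\theta\in\Theta$ and a unit vector $e\in\R^q$, write $K=K_\theta$, $D=\partial_eK_\theta$ and $\Gamma=GD$. The function $\Gamma(x,x')$ is bounded and continuous. It is not identically zero, since $(I-K)\Gamma=D\ne0$ by~\ref{C:3}. Both $Q$ and $\Gamma$ depend continuously on $(\theta,e)$ in the uniform norm. Let $\rho=\nu G$ be the intensity measure of $\bX$. It satisfies $\rho\ge\nu$ and has bounded mass on unit cubes.

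Write $H_k=H_k(\varphi,K_\theta)$. Cauchy's estimate for~\eqref{eq:Y} on a small circle gives, for a fixed ball $B$, all $k\ge1$ and all $\theta$ in a neighbourhood of $\Theta$,
\begin{equation}\label{eq:cauchy}
|H_k|+\|\nabla_\theta H_k\|+\|\nabla_\theta^2H_k\|\le A^ke^{\eta N(B)/8}.
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $Tf=Q(\varphi f)$. Put $\sigma_0=\rho(D\varphi)$ and $\sigma_j=\rho(\varphi\,T^{j-1}\Gamma\varphi)$ for $j\ge1$. Then
\[
\E_{\theta,\nu}\,\partial_eH_k=-\sum_{j=0}^{k-1}\sigma_j\,\frac{\nu(\varphi)^{k-1-j}}{(k-1-j)!}.
\]
\end{lemma}

\begin{proof}
Let $t$ be small and real, $u=1+t\varphi$ and $h=ue^{-tK\varphi}$. We have $\partial_eY(t)=-tN(D\varphi)Y(t)$. The function $\psi(x)=\E\{C_x(D\varphi)\prod_{C_x}h\}$ is bounded and $\nu$-integrable. The Mecke equation for the process of clusters gives
\[
\E\{N(D\varphi)Y(t)\}=e^{t\nu(\varphi)}\,\nu(\psi).
\]
The Mecke equation for the children of $x$, together with $U_h=u$, gives $\psi=u\chi$, where $\chi=D\varphi+K\psi$. Thus $(I-K)\psi=D\varphi+t\varphi\chi$, that is, $\psi=G(D\varphi+t\varphi\chi)$. Substituting this in the definition of $\chi$ yields $\chi=\Gamma\varphi+tT\chi$, so $\chi=\sum_{j\ge0}t^jT^j\Gamma\varphi$. Hence
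\[
\nu(\psi)=\rho(D\varphi)+t\rho(\varphi\chi)=\sum_{j\ge0}\sigma_jt^j .
\]
It remains to identify the coefficients of $t^k$, as in the proof of Proposition~\ref{prop}.
\end{proof}

Call an eigenvalue \emph{dominant} if it is positive, algebraically simple and larger than the modulus of every other eigenvalue. The next lemma shows that at most three sites suffice to detect any direction $e$.

\begin{lemma}\label{lem:three}
For every $(\theta,e)$, there are distinct points $x_1,\dots,x_p$, with $p\le3$, and weights $\alpha_1,\dots,\alpha_p>0$ with the following property. The matrix $\{Q(x_a,x_b)\alpha_b\}_{a,b}$ has a dominant eigenvalue, and its left eigenvector $w$ satisfies
\begin{equation}\label{eq:res}
\sum_{a,b}w_a\Gamma(x_a,x_b)\alpha_b\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $Q_{ab}=Q(x_a,x_b)$ and $(wQ)_b=\sum_aw_aQ_{ab}$, and similarly for $\Gamma$. Take $\alpha_1=1$ and the other weights small. The matrix is then close to one whose eigenvalues are $Q_{11}>0$ and zeros, so it has a dominant eigenvalue close to $Q_{11}$. Suppose that the sum in~\eqref{eq:res} vanishes for all such choices.

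Taking $p=1$ gives $\Gamma(x,x)=0$ for all $x$. Since $\Gamma\neq0$, we can fix $x_1\ne x_2$ with $\Gamma_{12}\ne0$. If $Q_{12}=0$, then for $p=2$ the eigenvector is $(1,0)$, and the sum is $\Gamma_{12}\alpha_2\ne0$. So $Q_{12}>0$.

Let $x_3$ be any further point with the type of $x_2$. By feedback, some $K^l$ is positive between nearby points of this type. Its high powers are then positive between points of this type within any given distance. As $Q\ge QK^{jl}$ for all $j$, we get $Q_{13}>0$.

For small $s,r>0$, put
\[
w=(1,s,r),\qquad\alpha_b=w_b\,(wQ)_1/(wQ)_b .
\]
Then $\alpha_1=1$ and the other weights are small. Moreover $w$ is a left eigenvector with eigenvalue $(wQ)_1$, which is close to $Q_{11}$ and hence dominant. Therefore
\begin{equation}\label{eq:rat}
\sum_{b=1}^3w_b\,\frac{(w\Gamma)_b}{(wQ)_b}=0 .
\end{equation}
This holds on an open set, so it is an identity between rational functions of $(s,r)$. At $r=0$ it reads
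\[
\frac{s\Gamma_{21}}{Q_{11}+sQ_{21}}+\frac{s\Gamma_{12}}{Q_{12}+sQ_{22}}=0 .
\]
Thus $\Gamma_{21}\ne0$, and $c=-\Gamma_{12}/\Gamma_{21}$ satisfies $Q_{12}=cQ_{11}$ and $Q_{22}=cQ_{21}$. In particular $c>0$ and $Q_{21}>0$.

Now differentiate~\eqref{eq:rat} in $r$ at $r=0$. With $w=(1,s,0)$, we obtain
\[
\frac{(w\Gamma)_3}{(wQ)_3}+\sum_{b=1}^2\frac{w_b\Gamma_{3b}}{(wQ)_b}
=\sum_{b=1}^2\frac{w_b(w\Gamma)_bQ_{3b}}{(wQ)_b^2}
=\frac{s\,\Gamma_{12}\,(Q_{32}-cQ_{31})}{c^2(Q_{11}+sQ_{21})^2}.
\]
The left side has no double pole in $s$. Hence $Q(x_3,x_2)=cQ(x_3,x_1)$. By continuity, this holds for every $x_3$ with the type of $x_2$.

For small $v\ne0$ we still have $\Gamma(x_1,x_2+v)\ne0$. So the same conclusion holds for $x_2+v$, with another positive constant. The function $f(y)=Q(x_2-y,x_2)$ on $\R^d$ therefore satisfies $f(\cdot+v)=c'f$ for some $c'$. It is continuous, non-negative and integrable, and $f(0)>0$. Integration gives $c'=1$. Then $f$ is periodic in the direction $v$, which contradicts its integrability.
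\end{proof}

\begin{lemma}\label{lem:slope}
There are a finite set $\cF$ of test functions and constants $A,k_0,n_0$ such that, for all $n\ge n_0$, $k\ge k_0$, $\theta\in\Theta$, $\nu\in\cN_n$ and unit vectors $e$,
\[
\max_{\varphi\in\cF}\big|\E_{\theta,\nu}\av{\partial_eH_k(\varphi,K_\theta)}\big|\ge A^{-k}.
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to find one test function that works in a neighbourhood of a given $(\theta_0,e_0)$. Take the points and weights given by Lemma~\ref{lem:three} for this pair, and put
\[
\varphi=\sum_a\alpha_a\mathbf 1_{B(x_a,\delta)}/|B(x_a,\delta)| .
\]
For $j\ge1$, the number $\sigma_j$ involves only the action of $T$ on bounded functions on these balls. Rescale each ball to the unit ball, so that this space of functions, with the uniform norm, does not depend on $\delta$. Then $T$ and $\Gamma\varphi$ depend continuously in norm on $(\delta,\theta,e)$, including at $\delta=0$.

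At $(0,\theta_0,e_0)$, the operator $T$ averages over each ball and then applies the matrix of Lemma~\ref{lem:three}. It has the same non-zero spectrum as this matrix, with the same multiplicities. Let $P$ be the spectral projection of the dominant eigenvalue. The function $P\Gamma\varphi$ is constant on each ball, and by~\eqref{eq:res} it is non-zero on some ball, say the $a$th.

An isolated simple eigenvalue and its projection vary continuously under small perturbations in norm, and the resolvent stays bounded on a circle enclosing the rest of the spectrum \citep[Chapter IV, Section 3]{kato}. We can therefore fix a small $\delta>0$, a neighbourhood of $(\theta_0,e_0)$ and constants $c>0$, $\vartheta<1$ such that, uniformly on this neighbourhood,
\[
T^j=\lambda^j\{P+O(\vartheta^j)\},\qquad\lambda\ge c,\qquad|P\Gamma\varphi|\ge c\ \text{ on }B(x_a,\delta),
\]
where $P$ has rank one. As the limit of the positive operators $\lambda^{-j}T^j$, the projection $P$ is positive. Its range is thus spanned by a non-negative function, and $P\Gamma\varphi$ \emph{does not change sign}.

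Apply Lemma~\ref{lem:deriv} to the baseline $\nu_v$, with $\rho_v=\nu_vG$. For $j\ge1$ we have $\sigma_j=\lambda^{j-1}\{\rho_v(\varphi P\Gamma\varphi)+O(\vartheta^j)\}$. Also, $\sigma_0$ and $\nu_v(\varphi)$ are bounded. Hence
\[
\E\,\partial_eH_k(N_v)=-\lambda^{k-2}\big\{e^{\nu_v(\varphi)/\lambda}\,\rho_v(\varphi P\Gamma\varphi)+o(1)\big\}\qquad(k\to\infty),
\]
uniformly in $v$, in $\nu$ and on the neighbourhood. The main term in braces has the same sign for all $v$. Its modulus is at least a positive constant times $\nu_v\{B(x_a,\delta)\}$. By~\eqref{eq:mass}, its average over $V_n$ is bounded away from zero for large $n$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\cF$ from Lemma~\ref{lem:slope}, and let $\theta$ be the true value. All statements below are uniform in $(\theta,\nu)$. By~\eqref{eq:cauchy} and Lemma~\ref{lem:basic}(iii), the variances of $\av{H_k}$ and of the coordinates of $\av{\nabla H_k}$ are at most $A^{2k}/n$. Chebyshev's inequality, summed over $k\ge1$ and $\varphi\in\cF$, shows that with probability tending to one all these averages are within $(2A)^k\tau_n$ of their means. Likewise, $\av{e^{\eta N(B)/8}}$ is bounded by a constant with probability tending to one. We work on the intersection of these events.

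By Proposition~\ref{prop}, $|\E\av{H_k}|\le A^k/k!$. So $\theta$ is admissible if $A_1$ is large enough. It follows that
\[
\eps:=\|\hat\theta_n-\theta\|\le2\|\tilde\theta_n-\theta\| .
\]
The right side tends to zero in probability, by Theorem~\ref{thm:id}(ii) and because $\theta\mapsto K_\theta$ is a continuous injection of a compact set. We may thus assume that $\eps$ is smaller than any fixed constant.

For $k_0\le k\le k_n$, Taylor's formula, \eqref{eq:cauchy} and Lemma~\ref{lem:slope} give
\[
\max_{\varphi\in\cF}\big|\av{H_k(\varphi,K_{\hat\theta_n})}-\av{H_k(\varphi,K_\theta)}\big|\ge A^{-k}\eps-A^k(\tau_n\eps+\eps^2).
\]
Both $\theta$ and $\hat\theta_n$ satisfy~\eqref{eq:adm}. Hence, for a constant $A_2\ge1$,
\begin{equation}\label{eq:self}
\eps\le A_2^k\Big(\frac1{k!}+\tau_n+\eps^2\Big),\qquad k_0\le k\le k_n .
\end{equation}
Let $k$ be the smallest integer with $1/k!\le\tau_n+\eps^2$. Since $k_n!=n^{1-o(1)}$, we have $k\le k_n$. Since $\tau_n+\eps^2$ is small, $k$ exceeds any fixed constant. Thus~\eqref{eq:self} gives $\eps\le2A_2^k(\tau_n+\eps^2)$. By minimality of $k$ we have $\eps^2<1/(k-1)!$, and so $2A_2^k\eps\le1/2$ because $k$ is large. We conclude that $\eps\le4A_2^{k_n}\tau_n$, which is at most $r_n(A_+)$ for a suitable $A_+$.
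\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A finite measure $\cL$ on finite configurations defines a pattern: draw a Poisson process of configurations with intensity $\cL$, and superpose them. Put $d_H^2(\cL,\cL')=\int(\sqrt{\dd\cL}-\sqrt{\dd\cL'})^2$. The two Poisson processes have Hellinger affinity $\exp(-d_H^2/2)$ \citep[Section 3.2]{reiss}. So the total variation distance between the two patterns is at most $d_H(\cL,\cL')$. Recall that $d_H^2$ decreases under Markov kernels, and is subadditive under sums, mixtures and products of probability measures. We write $\|\cdot\|$ for the total variation norm of a signed measure.

Let $\cB_\eps$ be the Markov kernel that replaces each point of a configuration by an independent cluster with kernel $(1+\eps)K$. Let $\nu_0=c_0\mathbf 1_{W_n}\dd x$, viewed also as a measure on one-point configurations, and let $\cL_\eps=\cB_\eps\nu_0$. We write $\eps=\eps_n$ and fix an integer $1\le k\le\log n$, to be chosen in Step 4. Step 1 uses the spine decomposition of a branching process \citep{lpp}. Step 2 is a form of moment matching \citep{lns}.

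\begin{proof}
\emph{Step 1: a change of kernel acts like chains of founders.} Let $Z_l$ be the size of generation $l$ of a cluster $C$. When the genealogy is recorded, the likelihood ratio of $(1+\eps)K$ to $K$ and its derivative at zero are
\[
\ell_\eps=(1+\eps)^{|C|-1}e^{-\eps C(\bar m)},\qquad
s=\sum_{l\ge0}\Big\{Z_{l+1}-\sum_{x\text{ in generation }l}\bar m(x)\Big\}.
\]
We have $|\ell_\eps-1-\eps s|\le A\eps^2|C|^2e^{\eps|C|}$. The terms of $s$ are martingale differences with variances $\E Z_{l+1}\le A\vartheta^l$, for some $\vartheta\in(0,1)$. Let $s_k$ be the sum of the first $k$ terms. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:score}
\E(\ell_\eps-1)^2\le A\eps^2,\qquad\E(\ell_\eps-1-\eps s_k)^2\le A(\eps^4+\eps^2\vartheta^k).
\end{equation}
If $m$ is nilpotent and $k=M$, then $s=s_k$, and the term $\eps^2\vartheta^k$ is absent.

Consider the following measures on tuples, viewed as measures on configurations:
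\[
\gamma_j=\nu_0(\dd x_1)\prod_{l=2}^jK(x_{l-1},x_l)\,\dd x_l,\qquad\gamma=\sum_{j=1}^k\{\gamma_{j+1}-\bar m(x_j)\gamma_j\}.
\]
Sum over the points of generation $j-1$ of a cluster, and apply the Mecke equation along their line of ancestors $x_1,\dots,x_j$. This line has measure $\gamma_j$. Given the line, the cluster is the union of $j$ independent clusters rooted at $x_1,\dots,x_j$. Hence weighting the clusters by $s_k$ and forgetting the genealogy gives the signed measure $\cB_0\gamma$. Put $\Delta=\cL_\eps-\cL_0-\eps\cB_0\gamma$. By~\eqref{eq:score} and Jensen's inequality,
\begin{equation}\label{eq:Delta}
\int\Big(\frac{\dd\Delta}{\dd\cL_0}\Big)^2\dd\cL_0\le An(\eps^4+\eps^2\vartheta^k).
\end{equation}

\emph{Step 2: chains are nearly signed mixtures of Poisson laws.} Cover $W_n$ by $O(n)$ disjoint unit cubes $J$. Let $B_J$ be the ball with the same centre as $J$ and radius $Rk+\sqrt d$. The part of $\gamma_j$ with $x_1\in J$ is supported in $B_J^j$ for $j\le k+1$. Apply Fourier inversion to each factor $K(x_{l-1},x_l)$. This writes the density of this part as an integral of products of complex functions of one variable, each bounded in modulus by $\mathbf 1_{B_J}$. Split each function into four non-negative parts, and take real parts of the weights. The density, with or without the factor $\bar m(x_j)$, becomes an integral of products
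\[
g_1(x_1)\cdots g_j(x_j),\qquad0\le g_l\le\mathbf 1_{B_J},
\]
against a signed measure with norm at most $A^k$.

Let $[g]$ be the measure on one-point configurations with density $g$, and let $*$ denote convolution under superposition. The product above corresponds to $[g_1]*\dots*[g_j]$. Let $\Poi(g)$ be the law of the Poisson process with intensity $g$, and put $|g|=\int g$. Then
\[
e^{t|g|}\Poi(tg)=\sum_{l\ge0}t^l[g]^{*l}/l! .
\]
Put $L=\lceil\log n\rceil$ and $\beta=(\log n)^{-d-3}$, so that $(k+1)\beta|B_J|\le1$ for large $n$. Markov's inequality states that $|P'(0)|\le(2L^2/\beta)\sup_{[0,\beta]}|P|$ for polynomials $P$ with degree at most $L$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi$ on $[0,\beta]$ with $\|\pi\|\le2L^2/\beta$ and $\int t^l\pi(\dd t)=\mathbf 1(l=1)$ for $0\le l\le L$. Hence
\[
\Big\|\int e^{t|g|}\Poi(tg)\,\pi(\dd t)-[g]\Big\|\le\|\pi\|\sum_{l>L}\frac1{l!}\le\frac{\|\pi\|}{L!}.
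\]
The norms of $[g]$ and of the weight $e^{t|g|}\pi(\dd t)$ are at most $(\log n)^A$.

Convolve $j$ such approximations, using $\Poi(f)*\Poi(f')=\Poi(f+f')$. Then integrate over the products and sum over $j$. For each $J$, we obtain a signed measure $\Pi_J$ on functions $0\le f\le(k+1)\beta\mathbf 1_{B_J}$, which we call bumps. With $\Pi=\sum_J\Pi_J$ and $\Poi\,\Pi=\int\Poi(f)\,\Pi(\dd f)$, we have, for a constant $A_3$,
\begin{equation}\label{eq:Pi}
\|\Pi_J\|\le b_n:=(\log n)^{A_3k},\qquad\|\Poi\,\Pi-\gamma\|\le nb_n/L! .
\end{equation}

\emph{Step 3: two priors on the baseline.} Let $\Pi^\pm=\sum_J\Pi_J^\pm$, where $\Pi_J^\pm$ are the positive and negative parts. Under the kernel $K$, add to $\nu_0$ the bumps of a Poisson process with intensity $\eps\Pi^+$. Under $(1+\eps)K$, do the same with $\eps\Pi^-$. After averaging over the bumps, the two patterns are those defined by
\[
\mathcal U_0=\cL_0+\eps\cB_0\Poi\,\Pi^+\qquad\text{and}\qquad\mathcal U_1=\cL_\eps+\eps\cB_\eps\Poi\,\Pi^- .
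\]
We compare both with $\mathcal U=\cL_\eps+\eps\cB_0\Poi\,\Pi^-$. A bump produces at most one founder on average. So the first bound in~\eqref{eq:score} gives $d_H^2(\mathcal U_1,\mathcal U)\le Anb_n\eps^3$.

Next, $\mathcal U-\mathcal U_0=\Delta+\eps\cB_0(\gamma-\Poi\,\Pi)$ and $\mathcal U_0\ge\cL_0$. If $y,y_0\ge0$ and $y-y_0=a+b$, then
\[
(\sqrt y-\sqrt{y_0})^2\le\min\{(a+b)^2/y_0,\ |a+b|\}\le4a^2/y_0+2|b| .
\]
Apply this to densities, and use~\eqref{eq:Delta} and~\eqref{eq:Pi}. With the triangle inequality, we obtain
\begin{equation}\label{eq:final}
d_H^2(\mathcal U_0,\mathcal U_1)\le An\big(\eps^4+\eps^2\vartheta^k+b_n\eps^3+\eps b_n/L!\big).
\end{equation}

\emph{Step 4: choice of $k$.} Note that $L!$ exceeds every power of $n$ for large $n$. In case (i), take $k=\lfloor\log n/(4A_3\log\log n)\rfloor$, so that $b_n\le n^{1/4}$. For small $A_0$ we have $\eps\le n^{-1/2}\vartheta^{-k/4}=n^{-1/2+o(1)}$, and~\eqref{eq:final} tends to zero. In case (ii), take $k=M$. The second term of~\eqref{eq:final} is absent, and $b_n$ is a fixed power of $\log n$. So~\eqref{eq:final} tends to zero for large $A_0$.

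In both cases $\eps b_n\le n^{-1/5}$ for large $n$. The probability that some cube $J$ carries more than five bumps is thus at most $An(\eps b_n)^6\to0$. Each location lies in $O(k^d)$ of the balls $B_J$. With probability tending to one, the added density is therefore at most $Ak^{d+1}\beta\le1/\log n$ everywhere. So both priors give probability $1-o(1)$ to $\cN_n^0$, while the total variation distance between the two mixtures tends to zero. The sum of the worst-case errors of any test is consequently at least $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Achab et~al.(2018)]{achab}
M.~Achab, E.~Bacry, S.~Ga\"iffas, I.~Mastromatteo, and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem[Artis et~al.(2025)]{artis}
A.~Artis, A.~Choiruddin, J.-F. Coeurjolly, and F.~Letu\'e. Marked point processes intensity estimation using sparse group Lasso method applied to locations of lucrative and cooperative banks in mainland France. arXiv:2512.23772, 2025.

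\bibitem[Baddeley et~al.(2000)]{bmw}
A.~Baddeley, J.~M{\o}ller, and R.~Waagepetersen. Non- and semi-parametric estimation of interaction in inhomogeneous point patterns. \emph{Statistica Neerlandica}, 54:329--350, 2000.

\bibitem[Bartlett(1964)]{bartlett}
M.~S. Bartlett. The spectral analysis of two-dimensional point processes. \emph{Biometrika}, 51:299--311, 1964.

\bibitem[Dembo et~al.(2005)]{dembo}
A.~Dembo, P.~M\"orters, and S.~Sheffield. Large deviations of Markov chains indexed by random trees. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 41:971--996, 2005.

\bibitem[Diggle et~al.(2007)]{diggle}
P.~J. Diggle, V.~G\'omez-Rubio, P.~E. Brown, A.~G. Chetwynd, and S.~Gooding. Second-order analysis of inhomogeneous spatial point processes using case--control data. \emph{Biometrics}, 63:550--557, 2007.

\bibitem[DiMaggio and Powell(1983)]{dimaggio}
P.~J. DiMaggio and W.~W. Powell. The iron cage revisited: institutional isomorphism and collective rationality in organizational fields. \emph{American Sociological Review}, 48:147--160, 1983.

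\bibitem[Ellison and Glaeser(1997)]{ellison}
G.~Ellison and E.~L. Glaeser. Geographic concentration in U.S. manufacturing industries: a dartboard approach. \emph{Journal of Political Economy}, 105:889--927, 1997.

\bibitem[Feller(1943)]{feller}
W.~Feller. On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics}, 14:389--400, 1943.

\bibitem[Filimonov and Sornette(2015)]{filimonov}
V.~Filimonov and D.~Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. \emph{Quantitative Finance}, 15:1293--1314, 2015.

\bibitem[Good(1960)]{good}
I.~J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proceedings of the Cambridge Philosophical Society}, 56:367--380, 1960.

\bibitem[Hawkes and Oakes(1974)]{hawkesoakes}
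A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{Journal of Applied Probability}, 11:493--503, 1974.

\bibitem[Hessellund et~al.(2022)]{hessellund}
K.~B. Hessellund, G.~Xu, Y.~Guan, and R.~Waagepetersen. Second-order semi-parametric inference for multivariate log Gaussian Cox processes. \emph{Journal of the Royal Statistical Society, Series C}, 71:244--268, 2022.

\bibitem[Joe and Zhu(2005)]{joezhu}
H.~Joe and R.~Zhu. Generalized Poisson distribution: the property of mixture of Poisson and comparison with negative binomial distribution. \emph{Biometrical Journal}, 47:219--229, 2005.

\bibitem[Jung and Lee(2026)]{jung}
J.~Jung and K.~Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

\bibitem[Kato(1995)]{kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.

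\bibitem[Kotekal(2024)]{kotekal}
S.~Kotekal. Variance estimation in compound decision theory under boundedness. \emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[Last and Penrose(2017)]{lastpenrose}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lepski et~al.(1999)]{lns}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Lyons et~al.(1995)]{lpp}
R.~Lyons, R.~Pemantle, and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability}, 23:1125--1138, 1995.

\bibitem[M{\o}ller and Torrisi(2007)]{mollertorrisi}
J.~M{\o}ller and G.~L. Torrisi. The pair correlation function of spatial Hawkes processes. \emph{Statistics \& Probability Letters}, 77:995--1003, 2007.

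\bibitem[Neyman and Scott(1948)]{neymanscott}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.

\bibitem[Petrillo(2026)]{petrillo}
G.~Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.

\bibitem[Reiss(1993)]{reiss}
R.-D. Reiss. \emph{A Course on Point Processes}. Springer, 1993.

\bibitem[Waagepetersen and Guan(2009)]{wg}
R.~Waagepetersen and Y.~Guan. Two-step estimation for inhomogeneous spatial point processes. \emph{Journal of the Royal Statistical Society, Series B}, 71:685--702, 2009.

\bibitem[Wu and Yang(2020)]{wuyang}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48:1981--2007, 2020.

\end{thebibliography}

\end{document}
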